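# Saturation of De-Noising in Median Pyramids

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Yu proposed to remove impulsive noise by thresholding a median-interpolating pyramid transform. We determine how fast this method can converge, and how much a different refinement rule can help. Thresholds are hard, nonrandom and level-dependent. The noise has a smooth, positive, symmetric density with finite Fisher information.

Whatever the thresholds, the quadratic transform has worst-case squared error of order at least $n^{-4/5}$, even on parabolas whose noiseless details all vanish. With thresholds of the customary size, of order $\sqrt{\log n}$ noise units, higher degrees do not improve the exponent. With such thresholds, and an unknown Gaussian–Cauchy mixture as noise, no refinement rule of bounded radius that commutes with constants can beat $n^{-8/9}(\log n)^{-1/9}$, even on polynomials. This bound is attained, logarithm included. Linear average-interpolation already reaches the exponent $8/9$.

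## 1. Introduction

Several authors have studied multiscale methods for recovering a function $f$ from data

$$y_i=f(x_i)+z_i,\qquad x_i=(i+\tfrac12)/n, \tag{1}$$

when the i.i.d. errors $z_i$ may have no moments. The method of Donoho and Yu [4, 5] takes medians of the data over triadic blocks. It predicts the medians at each scale from those at the next coarser scale, and thresholds the prediction errors. The predictor is a nonlinear rule, median-interpolation, which is exact for block medians of polynomials. In the quadratic case the noiseless details of a $C^3$ function at scale $h$ are $O(h^3)$. For linear wavelets, such decay gives squared error $n^{-6/7}$ up to logarithms.

Later work established the existence of median-interpolants in every degree [6], and the smoothness [9, 11] and stability [8] of quadratic median-interpolation. Brown, Cai and Zhou [2] remarked that the risk properties of the method remained unclear, and we know of no later determination of its rate. Their own estimator takes medians at a single fine scale and then uses a linear wavelet transform. With sufficiently regular wavelets it attains $n^{-2s/(2s+1)}$ at arbitrarily high smoothness $s$. Heavy tails are therefore no obstacle to fast rates.

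In this paper we show that taking medians at every scale is an obstacle. A block median of the data estimates the median of a mixture of shifted noise laws. Arias-Castro and Donoho [1] used this fact to show that running medians blur edges much as running means do. For smooth $f$ and a symmetric noise density $\phi$, the mixture median on a block of length $h$ is

$$\text{block average of } f\;+\;\frac{\gamma}{720}\,f'^2f''\,h^4+O(h^5),\qquad \gamma=\frac{\phi''(0)}{\phi(0)}. \tag{2}$$

This is an instance of the classical relation between mean, median and skewness [7]. Median-interpolation mispredicts the first term by order $h^2$. We shall prove that no local rule can predict the second when $\gamma$ is unknown. Details of these sizes survive thresholding, and they bring noise with them.

Our results hold under the noise assumptions of the abstract, with data available somewhat beyond $[0,1]$ so that no boundary rule is needed. Let $\tau\ge1$ bound the thresholds at coarse scales, in units of the noise in a block median. The thresholds of [4, 5] have $\tau$ of order $\sqrt{\log n}$.

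- Median-interpolation of any even degree $D\ge2$ has squared error at least of order $\tau^{-2/5}n^{-4/5}$ on certain parabolas. For $D=2$ and arbitrary thresholds, the worst-case bound is $n^{-4/5}$ (Theorem 1).
- If $\gamma$ varies over a smooth family of noise laws, every rule of bounded radius that commutes with constants has worst-case error at least of order $\tau^{-2/9}n^{-8/9}$ on polynomials. No linearity, continuity or stationarity is assumed (Theorem 2).
- The last bound is attained on $C^5$ signals for $K\sqrt{\log n}\le\tau\le n^{1/11}$, where $K$ is a constant. Average-interpolation attains $(\log n/n)^{8/9}$ on piecewise $C^4$ signals, and adapts to smoothness between 1 and 4 (Theorem 3).

## 2. Refinement Rules

Put $h_j=3^{-j}$ and $I_{j,k}=[kh_j,(k+1)h_j)$. Each such *block* has three children at level $j+1$. Fix an integer $A\ge1$. The *stencil* of a block consists of its parent and the $A$ neighbours of the parent on either side.

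A *rule of radius $A$* is a sequence of maps $R_j$, taking sequences indexed by blocks of level $j-1$ to sequences indexed by blocks of level $j$, with two properties.

**[R1] (Locality)** $(R_jv)_k$ is a Borel function of the values of $v$ on the stencil of $I_{j,k}$. This function may depend on $j$, $k$ and $n$.

**[R2] (Constants)** $R_j(v+c)=R_jv+c$ for every constant $c$.

Two examples will be used.

*Median-interpolation* $R_{\rm MI}$ of degree $D=2A$ fits the polynomial of degree at most $D$ whose medians on the stencil are the given values. It returns the medians of this polynomial on the children. Goodman and Yu [6] proved that the polynomial exists and is unique.

*Average-interpolation* [3] does the same with averages. We write $S$ for the rule of degree 4. Its weights for the left and middle children are

$$(-8,62,231,-49,7)/243,\qquad(1,-13,267,-13,1)/243,$$

and the right child is obtained by reflection.

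### 2.1 Multiscale Stability

Let $\|\cdot\|$ be the supremum norm. Call a level-independent rule $R$ *stable* if there is $L\ge1$ such that the recursions $v_j=Rv_{j-1}+d_j$ and $v_j'=Rv_{j-1}'+d_j'$ always satisfy

$$\|v_l-v_l'\|\le L\Big(\|v_0-v_0'\|+\sum_{j\le l}\|d_j-d_j'\|\Big). \tag{3}$$

Stability of the median-interpolating transform, and the method of contracting differences of its linearization, are due to Harizanov and Oswald [8]. We include a direct proof of the version we need.

**Lemma 1.** *The rule $S$ and the quadratic rule $R_{\rm MI}$ are stable.*

*Proof.* It suffices to find $\theta<1$ and a seminorm $|e|_*\le4\|e\|$ such that, with $e=v-v'$,

$$|Rv-Rv'|_*\le\theta|e|_*,\qquad\|Rv-Rv'\|\le\|e\|+C|e|_*. \tag{4}$$

Indeed, the first inequality bounds $\sum_{j\le l}|v_j-v_j'|_*$ by a multiple of the bracket in (3), and the second then gives (3).

For $S$ take $|e|_*=\sup_k|e_{k+1}-e_k|$. Up to sign and reflection, differences of $Se$ are combinations of differences of $e$ with weights $(9,-66,-30,6)/243$ or $(7,-34,135,-34,7)/243$. So $\theta=217/243$ works, and the second inequality is clear.

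For $R_{\rm MI}$, a quadratic $q_2(x-v)^2+q_0$ has median $q_0+q_2\max((c-v)^2,h^2/16)$ on the interval with centre $c$ and length $h$. The derivative of this median in the direction $p_0+p_1x+p_2x^2$ is $p_0+(p_1,p_2)\cdot X$, where

$$X=(c,c^2)\ \text{ if }|v-c|>h/4,\qquad X=(v,v^2+h^2/16)\ \text{ if }|v-c|<h/4.$$

Nonconstant affine functions belong to the first case. Let $X_-,X_0,X_+$ be these points for the unit blocks centred at $-1,0,1$. Let $Y_0,Y_+$ be those for the middle and right children of the central block. Write

$$Y_+-X_0=a(X_+-X_0)+b(X_0-X_-),$$

and let $a',b'$ be the corresponding coefficients of $Y_+-Y_0$. We claim that

$$|a'|+|b'|\le\tfrac5{12},\qquad\tfrac2{63}\le a\le\tfrac5{12},\qquad0\le b\le\min(\tfrac32a,\tfrac13). \tag{5}$$

Put $\zeta=v^2+1/16$. If $|v|<1/4$, then

$$a-b=\frac{1/9-\zeta}{1-\zeta}\in[-\tfrac1{63},\tfrac7{135}],\qquad a+b=\tfrac13-v(1-a+b)\in[\tfrac5{63},\tfrac{37}{63}].$$

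Also $0\le a'-b'\le8/63$, and $a'+b'=\frac13-v1_{|v|<1/12}+v(a'-b')$ is within $1/12$ of $1/3$. This gives (5).

If $|v|>1/4$, then $(a',b')=(a,b)$, with the following values.

| Range of $v$ | Coefficients |
|---|---|
| $(1/4,\,5/12)$ | $a+b=v,\quad a-b=v^2+1/144$ |
| $(3/4,\,5/4)$ | $(a,b)=(4,\ 3\zeta-v)/(9\zeta+9v)$ |
| $(-5/4,\,-3/4)$ | $(a,b)=(3\zeta-v,\ 2)/(9\zeta-9v)$ |
| elsewhere | $(a,b)=(2/9,\ 1/9)$ |

In each row $0\le b\le a$ and $|a+b-\frac13|\le\frac1{12}$, so (5) holds again.

Define $|e|_*$ as before, but count differences between siblings twice. Let $|e|_*\le1$ and $\Delta_k=e_{k+1}-e_k$, and apply the derivative of $R_{\rm MI}$ to $e$. Sibling differences of the image are at most $5/12$. The other differences have the form

$$(1-a-\tilde a)\Delta_k-b\Delta_{k-1}-\tilde b\Delta_{k+1},$$

where $(\tilde a,\tilde b)$ also satisfies (5). If $\Delta_k$ is a sibling difference, the modulus is at most $\frac12+\frac23(b+\tilde b)\le\frac{17}{18}$. Otherwise $\Delta_{k\pm1}$ are sibling differences, and it is at most $1-(a+\tilde a)/4\le\frac{62}{63}$. So the derivative satisfies (4).

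Finally, the map from quadratics to three medians is a continuous bijection of $\mathbb R^3$, hence a homeomorphism. Each coordinate of $R_{\rm MI}$ is thus continuous, and it is $C^1$ off the finitely many hyperplanes on which some $|v-c|=h/4$. Integration along generic segments, followed by continuity, gives (4). ∎

## 3. Median Pyramid Transforms

Let $n=3^J$. We observe (1) at all $x_i$ in $\Omega=[-2A,2A+1]$. A block of level $j$ holds $N_j=nh_j$ observations, an odd number.

**Algorithm: Pyramid De-Noising.**

1. *Initialization.* Choose a rule, a level $0\le j_0\le J$, and nonrandom thresholds $t_j\in[0,\infty]$.
2. *Decomposition.* Let $m_{j,k}$ be the median of the data in $I_{j,k}$, and put $\alpha_j=m_j-R_jm_{j-1}$.
3. *Thresholding.* Put $\hat\alpha_{j,k}=\alpha_{j,k}1\{|\alpha_{j,k}|>t_j\}$.
4. *Reconstruction.* Put $\hat m_{j_0}=m_{j_0}$ and $\hat m_j=R_j\hat m_{j-1}+\hat\alpha_j$ for $j>j_0$. Return $\hat f=\hat m_J$.

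With $R_{\rm MI}$ this is the method of [4, 5]. Pairing medians with a linear predictor is also an old idea; see the pyramidal median transform in [10]. We measure the error by

$$\mathrm{ASE}=\frac1n\sum_{i=0}^{n-1}(\hat f_i-f(x_i))^2.$$

Our bounds are in probability, because the expectation can be infinite under Cauchy noise.

The *cone* of an index $0\le i<n$ consists, at each level, of the block containing $x_i$ and its $2A$ neighbours on either side. Since $\lceil2A/3\rceil\le A$, the cone contains the stencil of each of its blocks of positive level. So $\hat f_i$ is computed entirely within the cone, which lies in $\Omega$. When (3) is applied to $\hat f_i$, the norms may be restricted to the cone.

**Signals.** For $s\ge1$, the class $\Lambda^s$ consists of the functions on $\Omega$ whose derivatives of order $0,\dots,\lceil s\rceil-1$ are bounded by 1, the last being Hölder with exponent $s+1-\lceil s\rceil$ and constant 1.

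**Noise.** A family of laws $(F_\lambda)_{0\le\lambda\le1}$ is *regular* if the densities $\phi_\lambda(x)$ are positive, even in $x$, and $C^\infty$ in $(\lambda,x)$, with bounded Fisher information for location. A single law is regular if the constant family is. Put $\gamma(\lambda)=\phi_\lambda''(0)/\phi_\lambda(0)$.

The main example is the mixture of $N(0,1)$, with weight $1-\lambda$, and the Cauchy law of scale $\sqrt{2/\pi}$, with weight $\lambda$. Here $\gamma(\lambda)=-1-(\pi-1)\lambda$. These laws have the same density at 0, and they lie in one of the classes on which [4] shows that coarse-scale thresholds hardly depend on the law.

Constants $c,C>0$ may depend on $A$ and on the family, but never on $n$.

## 4. Properties

For a block with centre $x$ and length $h\le1$, let $\bar f$ be the average of $f$. Define the *population median* $\mu$ by

$$\int F(\mu-f(x+hu))\,du=\tfrac12.$$

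Integrals in $u$ are over $[-\frac12,\frac12]$. Put $\xi=m-\mu$, where $m$ is the sample median.

**P1. Centering.** *Let $\nu=\mu-\bar f$. On $\Lambda^1$ we have $|\nu|\le Ch^3$. On $\Lambda^2$ we have $|\nu|\le C\|f'\|^2\|f''\|h^4$. On $\Lambda^3$ the expansion (2) holds, with derivatives taken at $x$.*

*Proof.* Put $g(u)=f(x+hu)-\bar f$ and $\Gamma(y)=F(y)-\frac12-\phi(0)y$. The function $\Gamma$ is odd, and $\Gamma'(y)=\phi''(0)y^2/2+O(y^4)$. Since $\int g=0$, the definition of $\mu$ gives

$$\nu\int\!\!\int_0^1\phi(\sigma\nu-g(u))\,d\sigma\,du=\int\Gamma(g(u))\,du. \tag{6}$$

We have $|\nu|\le\max|g|\le h\|f'\|$. So the double integral is bounded below and equals $\phi(0)+O(h)$, and the first bound follows.

Next, $g=hf'(x)u+r$ with $|r|\le h^2\|f''\|$, and $\int\Gamma(hf'(x)u)\,du=0$. The mean value theorem gives the second bound.

On $\Lambda^3$ we have $r=\frac12h^2f''(x)(u^2-\frac1{12})+O(h^3)$. Now (2) follows from $\int u^2(u^2-\frac1{12})\,du=\frac1{180}$. ∎

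**P2. Fluctuation.** *Suppose $f$ agrees with a member of $\Lambda^1$ on a block of $N$ observations. On $[-1,1]$, the density of $\xi$ at $v$ is at most $C\sqrt Ne^{-cNv^2}$. For $0\le v\le1$ we have $P(|\xi|>v)\le Ce^{-cNv^2}$.*

*Proof.* Let $\bar F(w)$ be the average of $F(w-f(x_i))$ over the block. Then $|\bar F(\mu)-\frac12|\le C/n$, and $\bar F'\ge c$ on $[\mu-1,\mu+1]$. Hoeffding's inequality gives the tail bound.

The density of $m$ at $w=\mu+v$ is

$$\sum_i\phi(w-f(x_i))\,P\big(W_i=(N-1)/2\big),$$

where $W_i$ counts the other observations below $w$. This is a sum of independent Bernoulli variables with parameters in $[c,1-c]$. Its mean differs from $(N-1)/2$ by at least $cN|v|-C$.

Split the sum into two halves. On the event in question, one half deviates from its mean by at least half this amount, which has probability at most $Ce^{-cNv^2}$. The other half must then take a prescribed value. By the usual bound on atoms of Bernoulli sums, that has probability at most $C/\sqrt N$. ∎

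**P3. Retained Details Carry Noise.** *Draw $i$ uniformly from $\{0,\dots,n-1\}$, independently of the noise. Suppose that, with probability at least $4/5$, all details in the cone of $i$ with $j_0<j\le l$ are retained. Then, for any rule,*

$$P(\mathrm{ASE}\ge c/N_l)\ge1/10.$$

*Proof.* We may replace $l$ by $\max(l,j_0)$. Let $T_i^l$ be the output at $i$ when the algorithm is started at level $l$. On the stated event $\hat m_l=m_l$ in the cone, so $\hat f_i=T_i^l$.

We use Le Cam's two-point argument. Bounded Fisher information gives $\|\sqrt{\phi(\cdot-v)}-\sqrt\phi\|_2\le C|v|$. Hence, on any set of indices, the laws of the data under two signals $f,g$ have total variation distance at most

$$C\Big(\sum_i(f(x_i)-g(x_i))^2\Big)^{1/2}. \tag{7}$$

The statistic $T_i^l$ depends on only $(4A+1)N_l$ observations. By [R2], adding $2\delta$ to them adds $2\delta$ to it. For $\delta=cN_l^{-1/2}$, this changes their law by at most $1/5$. The disjoint events $|T_i^l-f(x_i)|<\delta$ and $|T_i^l-f(x_i)-2\delta|<\delta$ thus have probabilities within $1/5$ of each other. So the first has probability at most $3/5$.

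The fraction of indices with $|\hat f_i-f(x_i)|\ge\delta$ therefore has expectation at least $2/5-1/5=1/5$. It is at least $1/10$ with probability at least $1/10$. ∎

The next property is the main step.

**P4. Details Cannot Be Predicted Beyond Order Four.** *Suppose $\gamma(\lambda)$ is not constant. There is a prior on pairs $(f,\lambda)$, depending only on $A$ and the family, with the following properties. The signal is a polynomial of degree at most $2A$ lying in every $\Lambda^s$. For every rule of radius $A$, every cone block of level $j\ge1$, and every $t\ge N_j^{-1/2}$,*

$$P(|\alpha_{j,k}|\le t)\le C(t/h_j^4)^{1/2},$$

*where the probability is over both the prior and the noise.*

*Proof.* The idea is to vary $\lambda$ while adjusting $f$ so that the population medians on the stencil stay fixed. The population median of the child then moves at speed $h_j^4$.

*Step 1: a smooth expansion.* Let $\Pi$ be the space of polynomials of degree at most $2A$, and put $f=\epsilon p$ with $p\in\Pi$. By the implicit function theorem, $\nu$ is smooth in $(x,h,p,\lambda,\epsilon)$.

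In (6) write $\Gamma(y)=y^3H(y)$ and $g=\epsilon hw$. Here $H$ is smooth in $(y,\lambda)$, and $w$ is a polynomial in $(x,h,p,u)$ which equals $p'(x)u$ at $h=0$. So $\int w^3H(\epsilon hw)\,du$ vanishes at $h=0$. Consequently

$$\mu=\bar f+\epsilon^3h^4B(x,h),$$

where $B$ is smooth in all of $(x,h,p,\lambda,\epsilon)$, including at $h=0$ and $\epsilon=0$. At $\epsilon=0$ we have $B=\frac{\gamma}{6h}\int w^3du$. For quadratic $p$ this is

$$B(x,h)=\frac{\gamma(\lambda)}{720}\Big(p'(x)^2p''+\frac{h^2p''^3}{252}\Big). \tag{8}$$

*Step 2: new coordinates.* Fix a cone block $I$ with centre $x$ and length $h\le1/3$. For smooth $\psi$, let $Q\psi\in\Pi$ be the polynomial whose average on each stencil block is the value of $\psi$ at its centre. Uniformly in $I$,

$$\|Q\psi\|\le C\|\psi\|_{C^{2A}(\Omega)}.$$

Indeed, Newton's formula bounds the Lagrange interpolant of $\psi$ in this way, and the moving average of width $3h$ acts on $\Pi$ by a bounded unipotent matrix. Put

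$$q=p+81\epsilon^2h^4\,QB(\cdot,3h),\qquad\Psi=B(x,h)-81\operatorname{ave}_IQB(\cdot,3h).$$

The vector $\mu_{\rm st}$ of population medians on the stencil consists exactly of the block averages of $\epsilon q$. On the block itself,

$$\mu_I=\epsilon\operatorname{ave}_Iq+\epsilon^3h^4\Psi. \tag{9}$$

*Step 3: the prior.* Choose $\lambda_*\in(0,1)$ with $\gamma'(\lambda_*)\ne0$, and let $p_*(x)=x+\omega x^2/2$. The operator $Q$ fixes constants. So at $p=p_*$ and $\epsilon=0$, formula (8) gives

$$\Psi=\gamma(\lambda)\big(-\omega/9+O(\omega^2)\big).$$

The bracket does not depend on $\lambda$, and the error is uniform in $I$. Fix $\omega>0$ so small that $|\partial_\lambda\Psi|\ge c$ at $\lambda_*$.

Consider $\Phi:(p,\lambda)\mapsto(q,\Psi)$. Its Jacobian matrix $\mathcal J$ at $(p_*,\lambda_*)$ and $\epsilon=0$ is bounded and block triangular, with diagonal blocks $\mathrm{Id}$ and $\partial_\lambda\Psi$. So $\mathcal J^{-1}$ is bounded. Near this point the second derivatives of $\Phi$ in $(p,\lambda,\epsilon)$ are bounded too. All these bounds are uniform in $I$.

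We can therefore fix a small $\epsilon>0$ and a small ball about $(p_*,\lambda_*)$, both independent of $I$, on which $\|\mathcal J^{-1}D\Phi-\mathrm{Id}\|\le\frac12$ and $\epsilon p$ lies in every $\Lambda^s$. On this ball $\Phi$ is injective and $|\det D\Phi|\ge c$.

Let $(p,\lambda)$ be uniform on the ball. Then $(q,\Psi)$ has a bounded density with bounded support, uniformly in $I$. Let $r$ be the function in [R1] for the block $I$. Since $\mu_{\rm st}$ depends only on $q$, we can use (9) and integrate first in $\Psi$. For every fixed $v\in\mathbb R^{2A+1}$ and $\delta>0$, this gives

$$P\big(|\mu_I-r(\mu_{\rm st}+v)|\le2\delta\big)\le C\delta/h^4. \tag{10}$$

*Step 4: the noise.* Put $\rho=t/h^4$, which we may assume is at most 1, and $\delta=\rho^{1/2}h^4$. Then $t\le\delta\le1$ and $N_j\delta^2\ge1/\rho$. By P2, outside an event of probability $Ce^{-c/\rho}$, we have $|\xi_I|\le\delta$ and $\xi_{\rm st}\in[-1,1]^{2A+1}$. In that case $|\alpha_{j,k}|\le t$ implies the event in (10) with $v=\xi_{\rm st}$.

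Given $(p,\lambda)$, the coordinates of $\xi_{\rm st}$ are independent. By P2, their joint density on the cube is bounded by a function of $v$ which does not depend on $(p,\lambda)$ and has integral at most $C$. Integrating (10) against this function gives

$$P(|\alpha_{j,k}|\le t)\le Ce^{-c/\rho}+C\rho^{1/2}\le C'\rho^{1/2}.\qquad∎$$

## 5. Limits of De-Noising via Thresholding

### 5.1 Median-Interpolation

The medians of an increasing function are its values at block centres. So for an increasing parabola, every noiseless detail under $R_{\rm MI}$ is zero. This does not help once noise is added.

**Theorem 1.** *Let $F$ be regular, and use $R_{\rm MI}$ of degree $D=2A\ge2$. There are $a,\beta,c>0$ such that the parabolas $f_b(x)=ax+bx^2$, $\beta\le b\le2\beta$, are increasing on $\Omega$, lie in every $\Lambda^s$, and satisfy the following for all large $n$ and all $j_0$.*

*(a) If $\tau\ge1$ and $t_j\le\tau N_j^{-1/2}$ for $j\le J/5$, then for every $b$,*

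$$P(\mathrm{ASE}\ge c\,\tau^{-2/5}n^{-4/5})\ge1/10.$$

*(b) If $D=2$, then for every choice of thresholds there is a $b$ with*

$$P(\mathrm{ASE}\ge c\,n^{-4/5})\ge1/10.$$

*Proof.* Take $a$ small and $\beta=a^2$, so that $a/2\le f_b'\le2a$ on $\Omega$. Put

$$\epsilon_j=(nh_j^5)^{-1/4},\qquad w_j=a^2\beta h_j^2+\epsilon_j.$$

Note that $N_j^{-1/2}=\epsilon_j^2h_j^2$, and that $\epsilon_j$ grows geometrically. Let $l$ be a level with $\epsilon_l\le\kappa$, where $\kappa$ is a small constant. Let $G$ be the event that $|\xi_{j,k}|\le\epsilon_jh_j^2$ for all blocks of level $j\le l$ in the cone of $i$. By P2,

$$P(G^c)\le C\sum_{j\le l}e^{-c/\epsilon_j^2}\le1/10.$$

On $G$, property P1 shows that these blocks have

$$m_{j,k}=f_b(\text{centre})+bh_j^2/12+O(w_jh_j^2).$$

For a cone block of level $1\le j\le l$, the Lagrange interpolant of the stencil values is therefore $f_b+\frac34bh_j^2+e$, where $|e|\le Cw_jh_j^2$ and $|e'|\le Cw_jh_j$ on the stencil. If $a$ and then $\kappa$ are small, this polynomial is increasing there. By uniqueness it is the median-interpolant, and so

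$$|\alpha_{j,k}+\tfrac23bh_j^2|\le C_0w_jh_j^2. \tag{11}$$

Here $C_0$ does not depend on $a$ or $\kappa$. With $L$ the stability constant of the quadratic rule, fix $a$ and then $\kappa$ so that also

$$C_0\sum_{j\le l}w_j\le\beta/(6L),\qquad\kappa^2<\beta/2. \tag{12}$$

*(a)* Let $l$ be the last level with $\tau\epsilon_l^2\le\kappa^2$. Then $l\le J/5$. On $G$, each cone detail of level $j\le l$ has modulus at least $\beta h_j^2/2$, while $t_j\le\kappa^2h_j^2$. So P3 applies. If there is no such level, P3 applies vacuously with $l=0$. In both cases $h_l\le C(\tau^2/n)^{1/5}$, which proves (a).

*(b)* Let $l$ be the last level with $\epsilon_l\le\kappa$, so that $h_l\asymp n^{-1/5}$. Choose $b\in[\beta,2\beta]$ with

$$|\tfrac23b-t_j/h_j^2|>C_0w_j\qquad(1\le j\le l).$$

This is possible because, by (12), the excluded values have measure at most $\beta/2$. Put

$$Z=\{j:\ j_0<j\le l,\ t_j>\tfrac23bh_j^2\}.$$

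On $G$, the cone details at levels in $Z$ are all deleted, and those at the other levels in $(j_0,l]$ are all retained.

Let $r$ be a large constant, chosen last. If $Z$ contains no level $j\le l-r$, then P3 at level $l-r$ proves (b). Otherwise

$$\Theta:=\tfrac23b\sum_{j\in Z}h_j^2\ \ge\ \tfrac23\beta9^rh_l^2.$$

We show that the deletions shift the estimate by about $\Theta$, and that finer levels cannot undo the shift.

Let $l'=l+r'$, and let $\ell$ be the tangent to $f_b$ at the centre $x$ of the level-$l'$ block containing $x_i$. On level $l'$ of the cone, (7) bounds the distance between the laws of the data under $f_b$ and under $\ell$ by $C(nh_{l'}^5)^{1/2}$. Fix the constant $r'$ so that this is at most $1/10$.

Let $i\mapsto i'$ be reflection about $x$. Under the signal $\ell$, the map $y_i\mapsto2\ell(x)-y_{i'}$ preserves the law of the data. It also commutes with the algorithm started at level $l'$. Hence, under $\ell$,

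$$P(T_i^{l'}\ge\ell(x_i))+P(T_{i'}^{l'}\ge\ell(x_{i'}))\ge1.$$

Under $f_b$, with $i$ uniform, it follows that

$$P\big(T_i^{l'}-f_b(x_i)\ge-Ch_l^2\big)\ge2/5. \tag{13}$$

The quadratic rule is Lipschitz, and it is exact on the noiseless parabola. By P1 and P2, with probability at least $9/10$, the cone details with $l<j\le l'$ are at most $C_1h_l^2$ in modulus. The constant $C_1$ does not depend on $r$.

Now reconstruct from $m_{j_0}$ with the modified details $\alpha_j+\frac23bh_j^21_{j\in Z}$ for $j\le l'$, and $\hat\alpha_j$ for $j>l'$. By [R2], the result is $T_i^{l'}+\Theta$. On $G$ and the event just described, (3), (11) and (12) give

$$|\hat f_i-T_i^{l'}-\Theta|\le\Theta/4+Lr'C_1h_l^2.$$

Combine this with (13). With probability at least $1/5$,

$$\hat f_i-f_b(x_i)\ge\tfrac34\Theta-C_2h_l^2\ge h_l^2,$$

provided $r$ is large. The last paragraph of the proof of P3 now gives (b). ∎

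### 5.2 Arbitrary Rules

**Theorem 2.** *Let $(F_\lambda)$ be regular with $\gamma(\lambda)$ not constant, and let $A\ge1$. There is $c>0$ with the following property. For every $n$, every $\tau\ge1$ and every rule of radius $A$, there are a law $F_\lambda$ and a polynomial $f$ of degree at most $2A$, lying in every $\Lambda^s$, such that*

$$P(\mathrm{ASE}\ge c\,\tau^{-2/9}n^{-8/9})\ge1/10$$

*for every $j_0$ and all thresholds satisfying $t_j\le\tau N_j^{-1/2}$ for $j\le J/9$.*

The thresholds may thus be chosen with knowledge of $f$ and $\lambda$, and at finer levels they are unrestricted.

*Proof.* Put $\rho_j=\tau N_j^{-1/2}h_j^{-4}$. Let $l$ be the last level with $\rho_l\le\kappa$, where $\kappa<1$ is a small constant. If there is none, let $l=0$. Then $l\le J/9$ and $h_l\le C(\tau^2/n)^{1/9}$.

Draw $(f,\lambda)$ from the prior of P4, and draw $i$ uniformly. The probability that some cone detail of level $1\le j\le l$ has modulus at most $\tau N_j^{-1/2}$ is bounded by

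$$C\sum_{1\le j\le l}\rho_j^{1/2}\le C\kappa^{1/2}\le1/5.$$

The same bound then holds for some fixed pair $(f,\lambda)$. For this pair, P3 applies to every $j_0$ and all thresholds in the statement. ∎

For rules that commute with changes of scale, even knowing the noise law does not help.

**Corollary.** *Let $F$ be a single regular law with $\phi''(0)\ne0$, such as the Gaussian or the Cauchy law. The conclusion of Theorem 2 holds with noise $F$ for all rules satisfying $R_j(\sigma v)=\sigma R_jv$ for $\sigma>0$.*

*Proof.* Let $F_\lambda$ be the law of $\sigma z$, where $\sigma=1+\lambda$ and $z\sim F$. Then $\gamma(\lambda)=\gamma(0)/\sigma^2$. Apply Theorem 2 with $2\tau$. Dividing the data and thresholds by $\sigma$ gives the signal $f/\sigma$ in noise $F$, and divides ASE by $\sigma^2\le4$. ∎

### 5.3 Attaining the Bounds

We use the thresholds

$$t_j=\tau N_j^{-1/2}\ \text{ if }N_j\ge\tau^2,\qquad t_j=\infty\ \text{ otherwise}. \tag{14}$$

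In parts (a) and (b) below, the rule is either $S$ with $1\le s\le4$, or the quadratic $R_{\rm MI}$ with $1\le s\le2$.

**Theorem 3.** *For every regular family there is $K$ such that the following hold for large $n$, uniformly over the family and the stated signals.*

*(a) Let $j_0=0$, and use (14) with $\tau=K\sqrt{\log n}$. Suppose $\Omega$ splits into a bounded number of intervals, on each of which $f$ agrees with a member of $\Lambda^s$. Then $\mathrm{ASE}\le C(\log n/n)^{2s/(2s+1)}$ with probability at least $1-C/n$.*

*(b) Let $j_0=\lceil J/(2s+1)\rceil$, and delete all details. Then $\mathrm{ASE}=O_P(n^{-2s/(2s+1)})$ on $\Lambda^s$.*

*(c) Use (14) with $K\sqrt{\log n}\le\tau\le n^{1/11}$. There are a level $j_0$ and an affine rule of radius 6, independent of $f$ and $\lambda$, for which $\mathrm{ASE}=O_P(\tau^{-2/9}n^{-8/9})$ on $\Lambda^5$.*

*Proof.* Both rules in (a) and (b) are Lipschitz, and both are exact on block averages of polynomials of degree less than $s$. So $\bar f_j-R\bar f_{j-1}=O(h_j^s)$ wherever the stencil lies in one smooth piece. If level $l$ of the cone of $i$ lies in one piece, then (3) and P1 give

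$$|(R^{J-l}m_l)_i-f(x_i)|\le C\big(h_l^s+n^{-1}+\max_k|\xi_{l,k}|\big), \tag{15}$$

where the maximum is over the cone. By P2,

$$E[\xi_{l,k}^2;\ |\xi_{l,k}|\le1]\le C/N_l. \tag{16}$$

At level $l=j_0$ of part (b), all $|\xi_{l,k}|\le1$ with probability tending to one. This proves (b).

*(a)* Let $\eta>0$ be small. Let $E$ be the event that every block with a finite threshold has $|m_{j,k}|\le2$, and also $|\xi_{j,k}|\le\eta t_j$ if it lies in one piece. Hoeffding's inequality and P2 give

$$P(E^c)\le Cne^{-c\eta^2\tau^2}\le C/n$$

for large $K$. On $E$, a detail with finite threshold whose stencil lies in one piece satisfies

$$|\alpha_{j,k}|\le C_3(h_j^s+\eta t_j). \tag{17}$$

Take $\eta\le1/(2C_3)$. Such a detail is then deleted whenever $2C_3h_j^s\le t_j$.

Let $\delta_i$ be the distance from $x_i$ to the nearest breakpoint. Let $l$ be the first level with $2C_3h_l^s\le t_l$ and $(2A+1)h_l<\delta_i$. Unless $\delta_i\le C\tau^2/n$, this level exists and $t_l$ is finite. All finer cone details are deleted, so by (3)

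$$|\hat f_i-(R^{J-l}m_l)_i|\le L\sum_{j\le l}t_j\le Ct_l. \tag{18}$$

Together with (15) and the minimality of $l$, this gives

$$|\hat f_i-f(x_i)|^2\le Ct_l^2\le C(\tau^2/n)^{2s/(2s+1)}+C\tau^2/(n\delta_i).$$

For the remaining $O(\tau^2)$ indices, apply (18) at the last level with a finite threshold. It gives $|\hat f_i|\le C$. Averaging over $i$, the breakpoints contribute $O(\tau^2\log n/n)$, which is negligible.

*(c)* We use the thresholds to carry out Richardson extrapolation. Let $l$ be the first level with $C_4h_l^4\le t_l$, where $C_4$ is a large constant. Put $j_0=l-1$ and $h=h_l\asymp(\tau^2/n)^{1/9}$.

At level $l$, let $\chi_k=0$ for middle children and $\chi_k=1$ for the others. Let $k^\circ$ be the middle sibling of $k$, and let $\Delta^6$ be the centred sixth difference. Define

$$(Uv)_k=v_k-\frac{1+80\chi_k}{1440}(\Delta^6v)_{k^\circ},$$

and take

$$R_lv=Sv+3(1-\chi),\qquad R_{l+1}=SU,\qquad R_j=S\ \text{ at all other levels}.$$

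This is a rule of radius 6.

Since $U\bar f_l=\bar f_l+O(h^5)$, the bound (17) with $s=4$ also holds for $SU$, with a larger constant. Choose $\eta$, $K$ and $C_4$ accordingly. On $E$ every detail is then deleted, except those of the middle children at level $l$. These have modulus at least $2>t_l$. Hence

$$\hat m_l=(1-\chi)m_l+\chi\,Sm_{l-1},\qquad\hat f=S^{J-l}U\hat m_l.$$

Let $\psi=\gamma f'^2f''/720$, which is Lipschitz, and let $\psi_k$ be its value at the centre of $I_{l,k}$. Let $\xi^*$ be the largest $|\xi|$ on levels $l-1$ and $l$ of the cone of $i$. Applying (2) at the lengths $h$ and $3h$ gives

$$\hat m_{l,k}=\bar f_{l,k}+(1+80\chi_k)\psi_kh^4+O(h^5+\xi^*).$$

Since $(\Delta^6\chi)_{k^\circ}=18$,

$$(\Delta^6\hat m_l)_{k^\circ}=1440\,\psi_kh^4+O(h^5+\xi^*).$$

The unknown term therefore cancels, and $U\hat m_l=\bar f_l+O(h^5+\xi^*)$. The rule $S$ is stable and exact on quartics, so

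$$|\hat f_i-f(x_i)|\le C(h^5+n^{-1}+\xi^*).$$

By (16), $\mathrm{ASE}=O_P(h^{10}+1/(nh))$. Since $\tau\le n^{1/11}$, the first term is at most a constant times the second. The second has order $\tau^{-2/9}n^{-8/9}$. ∎

Theorems 1(b) and 3(b) show that the best rate available to the quadratic transform on $\Lambda^s$ is exactly $n^{-4/5}$, for every $s\ge2$.

Theorems 2 and 3(c) give the exact optimum over all rules of a fixed radius $A\ge6$, on $\Lambda^s$ with $s\ge5$, when $\gamma$ is not constant. With $\tau=K\sqrt{\log n}$ it is $n^{-8/9}(\log n)^{-1/9}$. Part (c) also shows that Theorem 2 needs its restriction on the thresholds, since polynomially larger ones allow extrapolation past the exponent $8/9$.

For median-interpolation of degree $D\ge4$ we have proved only Theorem 1(a). Whether the bound $n^{-4/5}$ holds there for arbitrary thresholds is left open.
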